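# Parameter-Free Decentralized Optimization in Near-Optimal Time under Heterogeneous Curvature and Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\mu$-strongly convex sum of $m$ convex, locally smooth losses over a static undirected network. The smoothness constants $L_i$, the gradient computation times $\tau_i$ and the link delays may all differ. We show that the time needed is governed by a *moment of inertia* of the curvature, $\mathcal I=\min_c\sum_iL_i(\tau_i+d(i,c))^2$, where $d$ is the delay distance. We give an algorithm in which each agent knows only its own delays. It reaches relative accuracy $\varepsilon$ in expected time $\mathcal O\big((\sqrt{\mathcal I/\mu}+\Delta)\log(1/\varepsilon)+\Delta\log^2(2\kappa)\big)$, where $\Delta$ is the diameter including computation time and $\kappa=\sum_iL_i/\mu$.

For every such network and all constants with $\kappa\ge4$, we also prove a high-dimensional lower bound. It applies to randomized first-order algorithms that know all parameters and send unlimited messages. Apart from the term $\Delta\log^2(2\kappa)$, the two bounds agree within a factor $\mathcal O(\log m)$ whenever all $L_i\ge\mu/m$. On planar networks and networks of bounded doubling dimension, they agree within a constant whenever $\mathcal I\ge\mu\Delta^2$.

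## 1 Introduction

Consider $m\ge2$ agents on a connected graph who wish to solve

$$\min_{x\in\mathbb R^n} f(x):=\sum_{i=1}^m f_i(x).\tag{P}$$

Agent $i$ can evaluate $f_i$ and $\nabla f_i$, and can exchange messages with its neighbors. It knows neither the curvature of the losses nor the shape of the network.

**Parameter-free decentralized methods:** Kuruzov, Scutari and Gasnikov [1] showed that linear convergence is possible in this setting. Their agents backtrack locally and adopt the smallest of the resulting stepsizes through a min-consensus. The worst-case bound is $\mathcal O(\kappa_{\rm loc}\chi\log(1/\varepsilon))$ iterations. Here $\chi$ is the inverse spectral gap of the gossip matrix, and $\kappa_{\rm loc}$ is the largest smoothness constant divided by the smallest strong convexity constant. Later work treats composite losses [2], removes the line-search at the same rate [3], and studies per-agent stepsizes [4].

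**Tuned methods:** With known parameters, $\Theta(\sqrt{\kappa_{\rm loc}\chi}\log(1/\varepsilon))$ rounds are necessary and sufficient on the worst graph with a given $\chi$ [5, 6]. Accelerated gradient descent over a spanning tree takes time $\mathcal O(\Delta\sqrt\kappa\log(1/\varepsilon))$ [5]. The role of the condition number of the sum is studied in [7, 8]. Unequal delays are treated in [9] without acceleration, and in [10] for stochastic problems with a single smoothness constant.

**Gradient sliding:** On one machine, the terms of a sum can be queried at different frequencies. This was done with known constants for two smooth terms in [11], and for several terms by nesting in [12]. A parameter-free version for two terms appears in [13].

**Open questions and challenges:** A min-consensus on stepsizes makes every agent move at the pace of the stiffest one. Likewise, the bounds of [1, 3, 5, 6] multiply a measure of curvature by a measure of the whole network, regardless of where the curvature sits. This raises two questions. How much time does a *given* placement of curvature on a *given* network require? Can agents achieve that time without knowing the placement?

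The second question is delicate because curvature is revealed only along the trajectory, possibly by one agent at a time. A network-wide correction after each discovery could cost order $m\Delta$ in total.

**Major contributions:** We answer both questions up to the factors stated below, for static undirected networks with fixed delays.

1. *A parameter-free algorithm with a placement-dependent rate.* Its expected time is $\mathcal O((\sqrt{\mathcal I/\mu}+\Delta)\log(1/\varepsilon))$, plus a one-time cost $\mathcal O(\Delta\log^2(2\kappa))$ for learning all constants (Theorem 7). It needs only local smoothness and neighbor communication, with at most two vectors per message. Since $\mathcal I/\mu\le\kappa\Delta^2$, the leading term never exceeds the order of the tuned spanning-tree bound. On a path it can be smaller by a factor $m$.

2. *A lower bound for every network and placement with $\kappa\ge4$.* In high dimension, every first-order algorithm needs time $\Omega(\Delta+\beta^{-1}\sqrt{\mathcal I/\mu}\log(1/\varepsilon))$, even if it is randomized and fully tuned (Theorem 9). Here $\beta$ is the padding parameter of the network. It is $\mathcal O(\log m)$ always, and $\mathcal O(1)$ for planar networks and in bounded doubling dimension.

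### 1.1 Notation and paper organization

We write $[m]=\{1,\dots,m\}$, and $x^\star$ and $f^\star$ for the solution and value of (P). Given the starting point $x^0$, an *$\varepsilon$-solution* is a point $x$ with $f(x)-f^\star\le\varepsilon(f(x^0)-f^\star)$. Throughout, $\varepsilon\in(0,1/4]$. Constants in $\mathcal O$ and $\Omega$ are absolute unless stated otherwise. The curvature of $f_i$ observed between two points is

$$C_i(u,v):=\frac{2\big(f_i(u)-f_i(v)-\langle\nabla f_i(v),u-v\rangle\big)}{\|u-v\|^2},\qquad C_i(u,u):=0.$$

Section 2 describes the model and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds. All proofs are in the appendix.

## 2 Problem Setup

**Assumption 1** (Losses). *Each $f_i$ is convex with a locally Lipschitz gradient, and $f$ is $\mu$-strongly convex for some $\mu>0$.*

The algorithm starts from $x^0$ and an arbitrary second point $x'\ne x^0$. Let $\mathcal X$ be the convex hull of $x'$ and of the balls with center $x$ and radius $4\|\nabla f(x)\|/\mu$, over all $x$ with $f(x)\le f(x^0)$. This set is bounded. Let $L_i>0$ be a Lipschitz constant of $\nabla f_i$ on $\mathcal X$, and put $L:=\sum_iL_i$ and $\kappa:=L/\mu$.

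**Assumption 2** (Network). *The graph $([m],\mathcal E)$ is static, undirected and connected.*

*(i) An oracle call of agent $i$ returns $(f_i(x),\nabla f_i(x))$ after time $\tau_i>0$. Each agent makes one call at a time.*

*(ii) A message crosses link $(i,j)$ in time $d_{ij}=d_{ji}>0$, and each direction carries one message at a time. No link is slower than a detour between its endpoints.*

*(iii) Calls and transmissions may overlap, and other arithmetic is instantaneous.*

*(iv) Agents have distinct identifiers and a common clock. Agent $i$ knows $\tau_i$ and the delays of its own links.*

When all delays equal one, time corresponds to rounds with one gradient and one exchange each. Let $d(i,j)$ be the shortest-path distance for the link delays.

**Definition 3** (Inertia). *Set $r_i(c):=\tau_i+d(i,c)$ and*

$$\Delta:=\max_{i,c\in[m]}r_i(c),\qquad \mathcal I:=\min_{c\in[m]}\sum_{i=1}^mL_i\,r_i(c)^2.$$

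The triangle inequality gives, for all $i,j,c$,

$$r_i(j)\le r_i(c)+r_j(c),\qquad r_i(c)\le r_i(j)+r_j(c).\tag{1}$$

## 3 Algorithm Design

The method proceeds in *trials* of duration $\mathcal O(\Delta)$. Each trial attempts one long accelerated step, coordinated by a temporary leader $c$. Agent $i$ keeps the largest curvature $K_i$ it has observed. A start-up phase gives all agents a number $H\in[\Delta,4\Delta]$. The design rests on three principles.

**(c1) Consult each agent as often as its delay permits.** Agent $i$ is assigned a *level* $\ell_i$ and supplies $2^{\ell_i}\approx H/r_i(c)$ gradients per trial. Query points are predicted in advance, so no level waits for another.

**(c2) Share the proximal term among the levels.** An accelerated method pays for its linearization errors with a quadratic proximal term. The error of level $\ell$ scales as $4^{-\ell}$ times its curvature, so it needs only a proportional share of that term. These requirements add up to about $\sum_iK_ir_i(c)^2/H^2$, which is how the inertia enters.

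**(c3) Let the leader follow the curvature.** A min-consensus on random labels selects agent $i$ with probability proportional to $K_i$.

Trials are grouped into *epochs*. A number $\alpha$, which estimates $1/\mu$, sets the length of an epoch.

---

**Algorithm 1**

**Data:** $x^0$ and $x'\neq x^0$. Compute $H$. Set $K_i=C_i(x',x^0)$, $\alpha=1/\sum_iK_i$ and $x=x^0$.

**(S.1) New epoch:** Set $\hat x=z=x$ and $A=\alpha$. Let $X$ be the closed ball with center $\hat x$ and radius $\alpha\|\nabla f(\hat x)\|$.

**(S.2) Min-consensus:** Each agent draws a fresh standard exponential variable $E_i$. Set $c=\arg\min_iE_i/K_i$, with $E_i/0=\infty$.

**(S.3) Levels and weights:** Set

$$S=\sum_iK_i,\qquad \Lambda=\frac1\alpha+\frac1{H^2}\sum_iK_ir_i(c)^2,\qquad a=\sqrt{\frac{\alpha}{216\,\Lambda}}.$$

Let $J\ge0$ be the least integer with $4^J\ge S/\Lambda$. Let $\ell_i$ be the largest $\ell\in\{0,\dots,J\}$ with $2^\ell r_i(c)\le H$. Define weights $w_0,\dots,w_J$ with sum one by

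$$w_\ell\ \propto\ 4^{-\ell}\sum_{i:\ell_i=\ell}K_i+\frac{\Lambda}{J+1}.\tag{2}$$

**(S.4) Sweep:** Compute $(x^+,z^+,K^+)$ by Algorithm 2.

**(S.5) Aggregate test:** If

$$\sum_i4^{-\ell_i}(K_i^+-K_i)\le\frac{\Lambda}{J+1},\tag{3}$$

accept the trial and set $(x,z,A)\leftarrow(x^+,z^+,A+a)$. Otherwise reject it. In both cases set $K\leftarrow K^+$. If $A<8\alpha$, go to (S.2).

**(S.6) End of epoch:** Record the decrease $f(\hat x)-f(x)$. If the previous epoch used the same $\alpha$, and the present decrease exceeds half of the previous one, set $\alpha\leftarrow4\alpha$. Go to (S.1).

---

**Algorithm 2** (Sweep)

The leader builds a piecewise constant path $\zeta:(0,1]\to X$ from left to right. Level $\ell\in\{0,\dots,J\}$ divides $(0,1]$ into $2^\ell$ equal *slots*.

For level $\ell$, put $b_\ell=2^{-\ell}a$, $A_{\ell,k}=A+kb_\ell$, $x_{\ell,0}=x$ and $z_{\ell,0}=z$. For $k=1,\dots,2^\ell$, with $k'=\max(k-3,0)$, define

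$$y_{\ell,k}=\frac{A_{\ell,k'}x_{\ell,k'}+(k-k')b_\ell z_{\ell,k'}}{A_{\ell,k}},\qquad g_{\ell,k}=\sum_{i:\ell_i=\ell}\nabla f_i(y_{\ell,k}),$$

$$z_{\ell,k}=\text{mean of }\zeta\text{ on slot }k,\qquad x_{\ell,k}=\frac{A_{\ell,k-1}x_{\ell,k-1}+b_\ell z_{\ell,k}}{A_{\ell,k}}.$$

With $k_\ell=\lceil2^\ell s\rceil$, the path is

$$\zeta(s)=\operatorname{Proj}_X\left(\frac{\sum_\ell\big(2^\ell w_\ell\,z_{\ell,k_\ell-1}-a\,g_{\ell,k_\ell}\big)}{\sum_\ell2^\ell w_\ell}\right).\tag{4}$$

**Return**

$$x^+=\frac{Ax+a\int_0^1\zeta}{A+a},\qquad z^+=\sum_\ell w_\ell z_{\ell,2^\ell},\qquad K_i^+=\max\Big(K_i,\ \max_kC_i(x_{\ell_i,k},y_{\ell_i,k})\Big).$$

---

### 3.1 Discussion

**On the sweep:** The right side of (4) depends only on completed slots, so the sweep consists of $2^J$ explicit steps. Its three-sequence form is that of standard accelerated methods [14]. Querying terms at different frequencies is the idea of sliding [11] and of multiple time stepping [15]. Here all levels run concurrently and share one proximal term, so no constant is lost per level.

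**Lemma 4.** *All points generated by a sweep lie in $X$. If the trial is accepted, then for every $u\in X$,*

$$(A+a)\big(f(x^+)-f(u)\big)+\tfrac12\|z^+-u\|^2\le A\big(f(x)-f(u)\big)+\tfrac12\|z-u\|^2.$$

This inequality involves neither the leader nor the levels. Both can therefore change between trials without loss of momentum.

**On the line-search:** In [1], every agent must pass its own descent test. Test (3) only requires the newly observed curvature to be small in aggregate, after weighting by squared delay. As a result, the number of rejections has no explicit dependence on $m$. The rule for $\alpha$ compares successive decreases, in the spirit of [16].

**Lemma 5.** *Under Assumptions 1 and 2, every run satisfies $1/L\le\alpha\le4/\mu$, $K_i\le L_i$ and $J=\mathcal O(\log 2\kappa)$ at all times. At most $\mathcal O(\log^22\kappa)$ trials are rejected.*

**On the communications:** The method uses shortest-path trees instead of a gossip matrix, and needs no long-range channel.

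**Lemma 6.** *Under Assumptions 1 and 2, the start-up, each trial and each change of epoch can be carried out in time $\mathcal O(\Delta)$. Every message holds at most two vectors and $\mathcal O(\log2\kappa)$ scalars.*

## 4 Convergence Results

**Theorem 7.** *Under Assumptions 1 and 2, Algorithm 1 gives every agent an $\varepsilon$-solution in expected time*

$$\mathcal O\left(\Big(\sqrt{\mathcal I/\mu}+\Delta\Big)\log\frac1\varepsilon+\Delta\log^2(2\kappa)\right).\tag{5}$$

*By then each agent has made $\mathcal O\big(\sqrt\kappa\,(\log(1/\varepsilon)+\log^22\kappa)\big)$ oracle calls.*

Randomness serves only to keep messages short. If messages may hold $\mathcal O(|\mathcal E|)$ further scalars, the agents can flood all delays and estimates and let $c$ minimize $\sum_iK_ir_i(c)^2$. The same proof then gives (5) deterministically.

We compare (5) with earlier guarantees in two regimes.

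**(1) Localized curvature:** Take a path with unit delays and $1$-strongly convex losses, so that $\mu=\Delta=m$. Let two neighboring agents have $L_i=\Gamma\ge m^3$, and let the others have $L_i=2$. Then $\mathcal I=\Theta(\Gamma)$, and the guarantees are as follows.

| Method | Needs parameters | Coefficient of $\log(1/\varepsilon)$ |
|---|---|---|
| Adaptive gossip [1, 3] | no | $m^2\Gamma$ |
| Accelerated gossip [5, 6] | yes | $m\sqrt\Gamma$ |
| Accelerated gradient on a tree [5] | yes | $\sqrt{m\Gamma}$ |
| Algorithm 1 | no | $\sqrt{\Gamma/m}$ |

The last entry is optimal, by Theorem 9 below.

**(2) Slow devices:** If link delays are negligible, the coefficient is $\sqrt{\sum_iL_i\tau_i^2/\mu}+\max_i\tau_i$. The bound for synchronous acceleration is $\sqrt\kappa\max_i\tau_i$. In the first expression, a slow device is weighted by its own curvature instead of the total.

## 5 From Upper to Lower Bounds

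Fix a network and constants $L_1,\dots,L_m,\mu>0$. A *tuned algorithm* knows all of these, as well as $\varepsilon$. It may use shared randomness and send any number of messages of any size. It is bound only by the delays, and by accessing the losses through the oracle of Assumption 2(i). No linear span condition is imposed.

Let $t^\star$ be the infimum of the times $t$ at which some tuned algorithm gives each agent an $\varepsilon$-solution with probability at least $2/3$. This must hold in every dimension, from $x^0=0$, for all convex, globally $L_i$-smooth losses with a $\mu$-strongly convex sum.

**Definition 8** (Padding). *The network has padding parameter $\beta\ge1$ if, for every $R>0$, there is a random partition of $[m]$ into sets of $d$-diameter at most $R$ with the following property. For each $i$, the ball of radius $R/\beta$ around $i$ lies in a single set with probability at least $1/2$.*

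One can take $\beta=\mathcal O(\log m)$ for every network [21]. One can take $\beta=\mathcal O(1)$ for planar graphs with arbitrary link delays [22] (see also [25]), and $\beta=\mathcal O(k)$ in doubling dimension $k\geq 1$ [23].

**Theorem 9.** *For every network and all constants with $\kappa\ge4$,*

$$t^\star=\Omega\Big(\Delta+\frac1\beta\sqrt{\mathcal I/\mu}\,\log\frac1\varepsilon\Big).$$

*If also $L_i\ge\mu/m$ for all $i$, then $t^\star=\Omega\big(\Delta\log(1/\varepsilon)/\log m\big)$.*

The hard instances have every $f_i$ strongly convex. The condition $L_i\ge\mu/m$ is automatic when the losses share the strong convexity constant $\mu/m$, as in [1]. Comparing with (5) gives the following.

**Corollary 9.1.** *Let $\kappa\ge4$. The expected time of Algorithm 1 is*

*(i) $\mathcal O(\beta\,t^\star+\Delta\log^22\kappa)$ if $\mathcal I\ge\mu\Delta^2$;*

*(ii) $\mathcal O(t^\star\log m+\Delta\log^22\kappa)$ if $L_i\ge\mu/m$ for all $i$.*

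The factor $\beta$ cannot be dropped from Theorem 9. On a bounded-degree expander with unit delays and identical smoothness and strong convexity constants, tuned gossip takes $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ rounds [6], whereas $\sqrt{\mathcal I/\mu}$ is of order $\sqrt\kappa\log m$. Thus (5) loses a logarithm on such instances. We leave open whether a parameter-free method with a similar additive cost can be optimal within a constant on every network. Delays that vary over time are also not covered.

# Appendix

## A Proof of Lemma 4

Every point generated is a convex combination of $x$, $z$ and values of $\zeta$. The first claim follows by induction over the trials of an epoch.

**Weights.** Either $\ell_i=J$ or $2^{\ell_i+1}r_i(c)>H$. Hence

$$4^{-\ell_i}\le\frac{4r_i(c)^2}{H^2}+\frac\Lambda S.\tag{6}$$

The right sides of (2) therefore sum to at most $4\Lambda+\Lambda+\Lambda=6\Lambda$. Put $M_\ell=\sum_{i:\ell_i=\ell}K_i^+$. All terms of the sum in (3) are nonnegative, so an accepted trial satisfies

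$$4^{-\ell}M_\ell\le6\Lambda w_\ell\quad\text{for every }\ell.\tag{7}$$

**The proximal step.** Let $e_{\ell,k}=z_{\ell,k}-z_{\ell,k-1}$, with $e_{\ell,k}=0$ for $k\le0$. The projection in (4) gives, for $u\in X$,

$$\sum_\ell\big\langle a\,g_{\ell,k_\ell}+2^\ell w_\ell(\zeta(s)-z_{\ell,k_\ell-1}),\ \zeta(s)-u\big\rangle\le0.$$

By Jensen's inequality, the mean of $\langle\zeta-z_{\ell,k-1},\zeta-u\rangle$ on slot $k$ of level $\ell$ is at least

$$\langle e_{\ell,k},z_{\ell,k}-u\rangle=\tfrac12\big(\|z_{\ell,k}-u\|^2-\|z_{\ell,k-1}-u\|^2+\|e_{\ell,k}\|^2\big).$$

Integrate over $s\in(0,1]$ and telescope. Since $\sum_\ell w_\ell=1$ and $\|\cdot\|^2$ is convex, we obtain

$$\sum_{\ell,k}b_\ell\langle g_{\ell,k},z_{\ell,k}-u\rangle\le\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\sum_{\ell,k}\frac{w_\ell}2\|e_{\ell,k}\|^2.\tag{8}$$

**One level.** Fix $\ell$ and drop it from the subscripts. Let $F=\sum_{i:\ell_i=\ell}f_i$, and let $\lambda_k\le F$ be the tangent affine function of $F$ at $y_k$. By the definition of $K^+$,

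$$F(x_k)\le\lambda_k(x_k)+\tfrac M2\|x_k-y_k\|^2.$$

Also $A_k\lambda_k(x_k)=A_{k-1}\lambda_k(x_{k-1})+b\lambda_k(z_k)$. Therefore

$$A_kF(x_k)\le A_{k-1}F(x_{k-1})+bF(u)+b\langle g_k,z_k-u\rangle+\tfrac M2A_k\|x_k-y_k\|^2.\tag{9}$$

The prediction error satisfies

$$A_k(x_k-y_k)=b\sum_{p=k'+1}^k(z_p-z_{k'})=b\,(e_k+2e_{k-1}+3e_{k-2}).$$

Using $A_k\ge\alpha$, the triangle inequality in $\ell^2$, the value of $a$, and (7), we get

$$\frac M2\sum_kA_k\|x_k-y_k\|^2\le\frac{18Mb^2}{\alpha}\sum_k\|e_k\|^2=\frac{4^{-\ell}M}{12\Lambda}\sum_k\|e_k\|^2\le\frac w2\sum_k\|e_k\|^2.$$

Finally, $x_{\ell,2^\ell}=x^+$ for every $\ell$. Summing (9) over $k$ and $\ell$ and applying (8) proves the lemma. □

## B Proof of Lemma 5

We first analyze the epochs. Call an epoch *active* if its starting point $\hat x$ is not an $\varepsilon$-solution.

**Lemma 10.** *The values $f(\hat x)$ do not increase, and $1/L\le\alpha\le4/\mu$. There are $\mathcal O(\log(1/\varepsilon)+\log^22\kappa)$ active epochs. The sum of $\sqrt\alpha$ over them is $\mathcal O(\mu^{-1/2}\log(1/\varepsilon))$.*

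*Proof.* Consider a completed epoch with initial gap $G=f(\hat x)-f^\star$, decrease $D$, and final weight $A\ge8\alpha$. Telescoping Lemma 4 gives, for $u\in X$,

$$AD\ge(A-\alpha)\big(f(\hat x)-f(u)\big)-\tfrac12\|\hat x-u\|^2.$$

Let $\eta=\min(1,\mu\alpha)$ and $u=\hat x+\eta(x^\star-\hat x)$. This point is in $X$, because $\|\hat x-x^\star\|\le\|\nabla f(\hat x)\|/\mu$. Moreover $f(\hat x)-f(u)\ge\eta G$ and $\frac12\|\hat x-u\|^2\le\eta^2G/\mu\le\eta\alpha G$. Hence

$$\tfrac34\eta G\le D\le G.\tag{10}$$

This proves monotonicity. If $\alpha\ge1/\mu$, the next gap is at most $G/4\le D/3$, so (S.6) no longer increases $\alpha$. Initially $\mu\le\sum_iK_i\le L$. The bounds on $\alpha$ follow.

Suppose that $q$ active epochs use a given value of $\alpha$, with initial gaps $G_1\ge\dots\ge G_q$ and decreases $D_1,D_2,\dots$. Then $D_p\le D_{p-1}/2$ for $2\le p\le q-1$. For $q\ge2$, (10) gives $\frac34\eta G_q\le D_{q-1}\le2^{2-q}G_1$. So in all cases

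$$q\le3+\log_2(1/\eta)+\log_2(G_1/G_q).$$

Summed over the values of $\alpha$, the last terms total at most $\log_2(1/\varepsilon)$. These values form a geometric progression with ratio $4$ in $[1/L,4/\mu]$. Therefore

$$\sum_\alpha\Big(3+\log_2\frac1\eta\Big)=\mathcal O(\log^22\kappa),\qquad\sum_\alpha\sqrt\alpha\,\Big(3+\log_2\frac1\eta\Big)=\mathcal O(\mu^{-1/2}).$$

Both remaining claims follow. □

By Lemmas 4 and 10, all query points lie in $\mathcal X$. Thus $K_i\le L_i$ and $S/\Lambda\le L\alpha\le4\kappa$, which gives $J=\mathcal O(\log2\kappa)$.

To count rejections, we use a potential that does not depend on the leader. Define

$$Q_i=\sum_jK_jr_i(j)^2,\qquad\Theta=\sum_iK_iQ_i,\qquad\Psi=\Theta+\mu H^2S.$$

The first inequality in (1) gives

$$\Theta\le4S\sum_iK_ir_i(c')^2\quad\text{for every }c'\in[m].\tag{11}$$

Together with $1/\alpha\ge\mu/4$, this yields $\Psi\le4SH^2\Lambda$. Squaring the second inequality in (1), multiplying by $K_j$ and summing over $j$ gives $Sr_i(c)^2\le2Q_i+2H^2\Lambda$. By (6),

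$$\frac{4^{-\ell_i}}\Lambda\le\frac{8Q_i}{SH^2\Lambda}+\frac9S\le\frac{32Q_i}\Psi+\frac9S.$$

Let $S^+$ and $\Psi^+$ denote the values at $K^+$. Since $K^+\ge K$, we have $\Psi^+-\Psi\ge\sum_i(K_i^+-K_i)Q_i$. If (3) fails, then

$$\frac1{J+1}<32\,\frac{\Psi^+-\Psi}\Psi+9\,\frac{S^+-S}S,\qquad\text{so}\qquad S^+\Psi^+\ge\Big(1+\frac1{32(J+1)}\Big)S\Psi.$$

The product $S\Psi$ never decreases and stays in $[\mu^3H^2,\,2L^3H^2]$. Hence there are $\mathcal O(\log^22\kappa)$ rejections. □

## C Proof of Lemma 6

During flooding, agents retransmit their current state back to back. A change of state then crosses link $(i,j)$ within time $2d_{ij}$. Assumption 2(ii) gives $d_{ij}\le\Delta$.

**Start-up.** We use the echo algorithm with extinction [17]. Each agent starts a wave and joins the wave with the smallest identifier it has seen. It reports to its parent once all its neighbors have joined that wave and all its children have reported. Only the wave of the agent $c_0$ with the smallest identifier can complete.

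This wave reaches agent $i$ by time $2d(i,c_0)$, along a tree path of length $p_i\in[d(i,c_0),2d(i,c_0)]$. The reports therefore return in time $\mathcal O(\Delta)$. They deliver $H=2\max_i(\tau_i+p_i)$, which lies in $[\Delta,4\Delta]$ by (1). Agent $c_0$ broadcasts $H$, the two initial points and a starting time.

**Election and sums.** In (S.2), each agent floods the lexicographically smallest pair (label, distance to its owner) that it knows. After time $2H$, every agent knows $d(i,c)$ and a parent in a shortest-path tree rooted at $c$.

Apart from the sweep, the remaining steps and the initialization need $\mathcal O(1)$ oracle calls per agent and $\mathcal O(1)$ broadcasts and sums along a tree. Each message holds at most two vectors and $\mathcal O(J+1)$ scalars. While the level sums are formed, each agent also learns which levels occur below each of its children.

**The sweep.** Put $P_\ell=2^{1-\ell}H$, and let slot $k$ of level $\ell$ occupy the time interval $((k-1)P_\ell,kP_\ell]$. For $k=-2,\dots,2^\ell$, the leader sends a request at time $(k+\frac12)P_\ell$. It contains $x_{\ell,k}$ and $y_{\ell,k+3}$, omitting any point whose index is outside $\{1,\dots,2^\ell\}$. Both depend only on slots up to $k$, so they are available.

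The request is forwarded at once toward the agents of level $\ell$. For the reply, each agent $i$ on these paths sends its partial gradient sum upward at time $(k+\frac32)P_\ell-d(i,c)$. An agent of level $\ell$ has time for its two oracle calls, because $2\tau_i+2d(i,c)\le P_\ell$. The leader receives $g_{\ell,k+3}$ before slot $k+3$ begins. The whole schedule fits in $[-3H,5H]$.

It remains to check link capacity. Requests of level $\ell$ leave at odd multiples of $P_\ell/2$. Two different requests, of levels $\ell\le\ell'$, therefore leave at least $P_{\ell'}/2$ apart. A link used by level $\ell'$ has delay at most $P_{\ell'}/2$, so they never overlap on it. Replies reach the leader at odd multiples of $P_\ell/2$, and the same argument applies to them. □

## D Proof of Theorem 7

Call a trial *good* if $\sum_iK_ir_i(c)^2\le8\mathcal I$. Given the past, (S.2) selects agent $j$ with probability $K_j/S$. The expectation of $\sum_iK_ir_i(c)^2$ is then $\Theta/S$, which is at most $4\mathcal I$ by (11) and $K_i\le L_i$. By Markov's inequality, each trial is good with conditional probability at least $1/2$.

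Since $\Lambda\ge1/\alpha$, we have $a\le\alpha$. The accepted values of $a$ in one epoch thus sum to at most $8\alpha$. A good trial has

$$a\ge\frac{\alpha}{\sqrt{216\,(1+8\alpha\mathcal I/H^2)}}.$$

Hence an epoch contains $\mathcal O(1+\sqrt{\alpha\mathcal I}/\Delta)$ good accepted trials. By Lemmas 5 and 10, in every run the number of good trials in active epochs, accepted or not, is at most

$$\bar N=\mathcal O\Big(\Big(1+\frac{\sqrt{\mathcal I/\mu}}\Delta\Big)\log\frac1\varepsilon+\log^22\kappa\Big).$$

Whether a trial belongs to an active epoch is determined before it starts. The expected number of trials in active epochs is therefore at most $2\bar N$. Lemma 6 now gives (5).

For the oracle calls, note that $1/\alpha\le S$ at all times, so $\Lambda\le2S$ and $4^J\le4S/\Lambda$. A trial costs each agent at most

$$2^{J+1}\le4\sqrt{L/\Lambda}=4a\sqrt{216L/\alpha}$$

calls. The accepted trials of an epoch thus cost $\mathcal O(\sqrt{L\alpha})$, and a rejected trial costs $\mathcal O(\sqrt\kappa)$. Lemmas 5 and 10 complete the proof. □

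## E Proof of Theorem 9

We first show that $t^\star\ge\Delta$. Choose $i,c$ with $r_i(c)=\Delta$. In dimension one, let $f_j(x)=\mu(L_j/L)x^2$ for all $j$, and add either $x$ or $-x$ to $f_i$. The two instances have disjoint sets of $\varepsilon$-solutions, and agent $c$ cannot distinguish them before time $\Delta$.

The rest follows from two lemmas, proved in Appendix F.

**Lemma 11.** *Let $\kappa\ge4$. Let $\theta>0$ and $\delta\in[-\Delta,\Delta]^m$ satisfy*

$$\sum_iL_i\big(\cosh(\theta\delta_i)-1\big)=72\mu.\tag{12}$$

*Suppose that one of the following holds:*

*(a) $\delta_i=\tau_i$ for all $i$;*

*(b) $|\delta_i-\delta_j|\le d(i,j)$ for all $i,j$, and $\sum_iL_i\sinh(\theta\delta_i)=0$.*

*Then $t^\star\ge\frac1{2\theta}\ln\frac1{2\varepsilon}-3\Delta$.*

Let $V$ be the maximum of $\min_{o\in\mathbb R}\sum_iL_i(\varphi_i-o)^2$ over all $1$-Lipschitz functions $\varphi:([m],d)\to\mathbb R$. The next lemma is a weighted form of line-embedding results in [24, 25].

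**Lemma 12.** $\min_c\sum_iL_id(i,c)^2\le132\beta^2V$.

In case (a), a solution $\theta$ of (12) exists by continuity. For case (b), take any nonconstant $1$-Lipschitz $\varphi$. The quantity $\min_o\sum_iL_i\cosh(\theta(\varphi_i-o))$ is continuous in $\theta$, equals $L$ at zero, and tends to infinity. Choose $\theta$ so that it equals $L+72\mu$, and put $\delta=\varphi-o$ for the minimizing $o$. Stationarity in $o$ gives the condition on $\sinh$. Also $|\delta_i|\le\Delta$, because $o$ lies between the extreme values of $\varphi$.

In both cases, Lemma 11, $t^\star\ge\Delta$ and $\varepsilon\le1/4$ give the first inequality below. The second follows from (12) and $\cosh s\ge1+s^2/2$:

$$t^\star\ge\frac{\ln(1/\varepsilon)}{16\,\theta},\qquad\theta^2\sum_iL_i\delta_i^2\le144\mu.\tag{13}$$

By Lemma 12, $\mathcal I\le2\sum_iL_i\tau_i^2+264\beta^2V$. So either case (a), or case (b) with $\varphi$ attaining $V$, has $\sum_iL_i\delta_i^2\ge\mathcal I/(266\beta^2)$. With (13), this proves the first claim.

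For the second claim, either some $\tau_i\ge\Delta/2$ or some $d(i,j)\ge\Delta/2$. Use case (a) in the first situation, and case (b) with $\varphi=d(\cdot,j)$ in the second. Then $\max_i|\delta_i|\ge\Delta/4$. If all $L_i\ge\mu/m$, (12) gives $\cosh(\theta\Delta/4)\le1+72m$. Thus $\theta=\mathcal O(\log m/\Delta)$, and (13) applies. □

## F Proof of the Intermediate Results in Appendix E

### F.1 Proof of Lemma 11

Chain constructions for distributed problems appear in [18, 5]. Hiding coordinates behind random directions and flat regions follows [19, 20]. To make all agents contribute at once, we let each one couple the coordinates through its own shift or reflection of the line.

Fix $t$ with $0\le t<\frac1{2\theta}\ln\frac1{2\varepsilon}-3\Delta$, and put $\rho=t+3\Delta$. We show that no algorithm succeeds at time $t$.

**Step 1: a quadratic on the line.** Let $\sigma_i(s)=s+\delta_i$ in case (a), and $\sigma_i(s)=\delta_i-s$ in case (b). On $L^2(\mathbb R)$, consider

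$$F(u)=\mu\|u\|^2-\langle b,u\rangle+\sum_i\frac{L_i}{144}\|u-u\circ\sigma_i\|^2.$$

We choose $b$ so that $\bar u(s)=e^{-\theta|s|}$ is the minimizer:

$$b=2\mu\bar u+\sum_i\frac{L_i}{72}\big(2\bar u-\bar u\circ\sigma_i-\bar u\circ\sigma_i^{-1}\big).$$

For $|s|>\Delta$, the bracket equals $2\bar u(s)(1-\cosh\theta\delta_i)$ in case (a). In case (b) it equals $2\bar u(s)(1-e^{\pm\theta\delta_i})$, with the sign of $s$. By the hypotheses, $b$ vanishes outside $[-\Delta,\Delta]$.

Since $\bar u$ is even, $\bar u\circ\sigma_i$ is a translate of $\bar u$ by $\pm\delta_i$. Hence $\|\bar u-\bar u\circ\sigma_i\|\le|\delta_i|\,\|\bar u'\|=\theta|\delta_i|\,\|\bar u\|$. The value $|F(\bar u)|$ equals the quadratic part of $F$ at $\bar u$, and (12) gives $\theta^2\sum_iL_i\delta_i^2\le144\mu$. So $|F(\bar u)|\le2\mu\|\bar u\|^2$, and

$$\mu\int_{|s|>\rho}\bar u^2=\mu e^{-2\theta\rho}\|\bar u\|^2>\varepsilon|F(\bar u)|.\tag{14}$$

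**Step 2: discretization.** For $h>0$, round each $\delta_i$ down to a multiple of $h$, keeping the names $\delta_i$ and $\sigma_i$, and keeping $b$ fixed. For small $h\le\Delta/3$, we have $0\le\delta_i\le\tau_i$ in case (a), and $|\delta_i-\delta_j|\le2d(i,j)$ in case (b).

The maps $\sigma_i$ now permute the cells of length $h$ centered at $h\mathbb Z$. Restrict the resulting functional to step functions on the cells centered at $\mathcal S=h\mathbb Z\cap[-1/h,1/h]$. In orthonormal coordinates, with $u_s=0$ outside $\mathcal S$, it reads

$$F_h(u)=\mu\|u\|^2-\sum_sb_su_s+\sum_i\frac{L_i}{144}\sum_{s\in h\mathbb Z}(u_s-u_{\sigma_i(s)})^2,$$

where $b_s=0$ for $|s|>\Delta+h$.

As $h\to0$, the projection of $\bar u$ onto these step functions tends to $\bar u$. By continuity of translations in $L^2$, the value of $F_h$ at this projection tends to $F(\bar u)$, and its gradient there tends to zero. By strong convexity, the minimizer $u^\circ$ of $F_h$ tends to $\bar u$, and $F^\circ:=F_h(u^\circ)$ tends to $F(\bar u)$. By (14), we can fix $h$ so that

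$$\mu\sum_{|s|>\rho}(u_s^\circ)^2>\varepsilon|F^\circ|.\tag{15}$$

**Step 3: the losses.** Let $v_s$, $s\in\mathcal S$, be supported on disjoint blocks of $N$ coordinates, with independent uniform entries $\pm N^{-1/2}$. These vectors are orthonormal. Put $v_s=0$ outside $\mathcal S$, and $p_{i,s}=v_s-v_{\sigma_i(s)}$.

Let $B=2\|u^\circ\|+1$. Define $\psi$ by $\psi(0)=0$ and $\psi'(\xi)=\min(\max(\xi,0),B)$. For $\nu>0$, set

$$f_i(x)=\frac{L_i}L\Big(\mu\|x\|^2-\sum_sb_s\langle v_s,x\rangle\Big)+\frac{L_i}{72}\sum_{s\in h\mathbb Z}\psi\Big(|\langle p_{i,s},x\rangle|-\nu(1+\|x\|^2)\Big).$$

At most $2|\mathcal S|$ terms of the last sum are nonzero. Each vanishes near the kink of the absolute value, so $\nabla f_i$ is locally Lipschitz. Almost everywhere, the Hessian of that sum is

$$\sum_s\psi''\,(\pm p_{i,s}-2\nu x)(\pm p_{i,s}-2\nu x)^\top-2\nu\Big(\sum_s\psi'\Big)I.$$

It is bounded below by $-4\nu B|\mathcal S|\,I$. For small $\nu$, each $f_i$ is therefore $(\mu L_i/L)$-strongly convex, and $f$ is $\mu$-strongly convex.

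For the upper bound, suppose that $k$ terms have a positive argument. Each has $|\langle p_{i,s},x\rangle|\ge\nu\|x\|^2$, while $\sum_s\langle p_{i,s},x\rangle^2\le4\|x\|^2$. So $\sqrt k\,\nu\|x\|\le2$. The matrix with these $k$ rows $\pm p_{i,s}-2\nu x$ thus has norm at most $2+4=6$. Hence $f_i$ is smooth with constant $2\mu L_i/L+36L_i/72\le L_i$.

**Step 4: points that are not solutions.** We claim that, for $\nu$ small enough independently of $N$, no $\varepsilon$-solution satisfies

$$|\langle v_s,x\rangle|\le\nu\|x\|\quad\text{for all }|s|>\rho.\tag{16}$$

Let $\tilde f\ge f$ be the sum obtained with $\nu=0$. It is $2\mu$-strongly convex. By the choice of $B$, its minimizer is $\sum_su_s^\circ v_s$ and its minimum is $F^\circ$.

Since $f(0)=0$, an $\varepsilon$-solution has $f(x)\le(1-\varepsilon)f^\star\le(1-\varepsilon)F^\circ\le0$. This forces $\|x\|\le R:=\|b\|/\mu$. On that ball, $\tilde f-f\le C\nu$ with $C$ independent of $N$ and $\nu$. If (16) also held, we would have

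$$\mu\sum_{|s|>\rho}\max(|u^\circ_s|-\nu R,0)^2\le\tilde f(x)-F^\circ\le\varepsilon|F^\circ|+C\nu.$$

For small $\nu$ this contradicts (15). Fix such a $\nu$.

**Step 5: the speed of information.** Put $o_i=0$ in case (a) and $o_i=\delta_i/2$ in case (b). Define

$$\mathcal K_i(t')=\{s\in h\mathbb Z:\ |s-o_i|\le2\Delta+t'\}.$$

These sets increase with $t'$ and have three properties:

1. $\mathcal K_i(0)$ contains the support of $(b_s)$, and $\mathcal K_i(t)\subseteq[-\rho,\rho]$.
2. $\mathcal K_j(t')\subseteq\mathcal K_i(t'+d(i,j))$, because $|o_i-o_j|\le d(i,j)$.
3. $\sigma_i^{\pm1}(\mathcal K_i(t'))\subseteq\mathcal K_i(t'+\tau_i)$, because $\sigma_i$ is either a shift by at most $\tau_i$ or the reflection about $o_i$.

Run any tuned algorithm against a *truncated oracle*. For a call that agent $i$ starts at time $t'$, this oracle keeps only the $\psi$-terms with $s\in\mathcal K_i(t')$ or $\sigma_i(s)\in\mathcal K_i(t')$.

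In this run, the history of agent $i$ up to time $t'$ is a function of the random seed and of $(v_s)_{s\in\mathcal K_i(t')}$. This follows from properties 1–3 by induction on time, in steps of the smallest delay.

Treat the output at time $t$ as one more query. Fix $i$, $k$ and $s\in\mathcal S$. Let $x$ be the $k$-th query of agent $i$ if it is made before $s$ enters $\mathcal K_i(\cdot)$, and let $x=0$ otherwise. Then $x$ is independent of $v_s$, and Hoeffding's inequality gives

$$\mathbb P\big(|\langle v_s,x\rangle|>\nu\|x\|\big)\le2e^{-N\nu^2/2}.$$

Agent $i$ makes at most $t/\tau_i+2$ queries, so the number of triples $(i,k,s)$ does not depend on $N$. For large $N$, none of these events occurs with probability at least $0.9$.

In that case every omitted term has $|\langle p_{i,s},x\rangle|\le2\nu\|x\|\le\nu(1+\|x\|^2)$, so its value and gradient vanish. The truncated run then coincides with the true run. By property 1, every output satisfies (16) and is not an $\varepsilon$-solution. Averaging over $(v_s)$ gives a fixed instance on which the algorithm fails with probability at least $0.9$. □

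### F.2 Proof of Lemma 12

Give $[m]$ the probability weights $\pi_i=L_i/L$. Every $1$-Lipschitz function has variance at most $v:=V/L$. Let $R$ be the smallest radius for which some closed ball has weight at least $1/2$, and let $c$ be the center of such a ball.

The function $\varphi=\max(d(\cdot,c)-R,0)$ is $1$-Lipschitz and vanishes on that ball. By Cauchy–Schwarz, its squared mean is at most half of its second moment. So $\sum_i\pi_i\varphi_i^2\le2v$, and

$$\sum_i\pi_id(i,c)^2\le2R^2+4v.$$

If $R=0$ we are done. Otherwise, draw a partition from Definition 8 with diameters at most $R/2$. By the choice of $R$, each of its sets has weight less than $1/2$. Give each set an independent uniform sign. Let $\varphi_i$ be the sign of the set containing $i$, times half the distance from $i$ to the complement of that set.

This function is $1$-Lipschitz, and $|\varphi_i|\ge R/(4\beta)$ with probability at least $1/2$. Keeping only pairs in different sets, whose signs are independent, we get

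$$v\ge\tfrac12\,\mathbb E\sum_{i,j}\pi_i\pi_j(\varphi_i-\varphi_j)^2\ge\tfrac12\sum_i\pi_i\,\mathbb E\varphi_i^2\ge\frac{R^2}{64\beta^2}.$$

Therefore $\sum_i\pi_id(i,c)^2\le(128\beta^2+4)v\le132\beta^2v$. □
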